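# What Is Exploration Worth? Sharp Comparisons with Lost-Sales Data in the Gamma-Weibull Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retailer who sees only sales can learn demand faster by stocking more than the myopic quantity or by recording lost sales. Besbes, Chaneton and Moallemi (2022) found numerically that records are worth more, and asked for an analytical comparison. We give sharp comparisons in their model: perishable inventory, Weibull demand with known shape $\ell$, and a Gamma prior under which mean demand is finite. If $\ell\ge1$ and predictive demand has finite variance, the myopic optimality gap at service level $r$ is at most $(1-\sqrt r)/(\sqrt r+\sqrt{1-r}-1)$ times the cost of censoring. We construct instances showing that this factor cannot be lowered, so their ranking holds throughout this class if and only if $r\ge9/25$. We then determine how many records it takes to replace exploration. If $\ell\ge1/2$, a myopic retailer who learns the true demand at a random 21.2% of stockouts does at least as well as the optimal policy without records, at every horizon and service level. The exact rate, $1-(e-1)\log\frac{e}{e-1}$, is best possible. No rate below 100% works for all shapes.

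**Keywords:** demand censoring, newsvendor, myopic policy, value of information, Bayesian dynamic programming, worst-case analysis.

## 1 Introduction

When a product sells out, the retailer loses both the sales and the knowledge of how large demand was. There are two remedies for the second loss. The retailer can *explore*, by stocking more than current costs justify. Or it can *measure*, by recording some of the demand that it turns away. The first remedy requires solving a dynamic program, and the second requires a change in store operations.

Besbes, Chaneton and Moallemi (2022), henceforth BCM, attach a number to each remedy. The *myopic optimality gap* (MOG) is the relative loss from not exploring. The *cost of censoring* (COC) is the relative loss, against full observation of demand, that remains after exploring optimally. For Weibull demand with a Gamma prior, their analysis gives the same upper bound for both, and so does not rank them. Their computations show a much larger COC. They conclude that exploration is secondary even to partial uncensoring, and leave an analytical comparison open (their Section 7).

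We ask how far these conclusions can be turned into theorems. Does the cost of censoring always dominate? How partial can the uncensoring be?

**Main contributions.** We work in BCM's Gamma-Weibull model. All our upper bounds hold for every horizon, and each is matched by a construction.

1. *The ranking can fail, and we find where.* Suppose the Weibull shape satisfies $\ell\ge1$ and predictive demand has finite variance. At service level $r$, the smallest constant for which $\mathsf{MOG}\le\kappa(r)\,\mathsf{COC}$ always holds is
$$\kappa(r):=\frac{1-\sqrt r}{\sqrt r+\sqrt{1-r}-1}. \tag{1}$$
It exceeds one exactly when $r<9/25$. As $r\to0$, the MOG can be arbitrarily large while the COC is arbitrarily small.

2. *A fixed amount of measurement replaces exploration.* For $\ell\ge1/2$, myopic ordering with random audits of a fraction
$$\phi^*:=1-(e-1)\log\frac{e}{e-1}=0.2118\ldots \tag{2}$$
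of stockouts costs no more than optimal ordering without audits. If only the smallest shortfalls are fully recorded, the corresponding fraction is $8\sqrt2-11=0.3137\ldots$, for $\ell\ge1$ and finite variance. Neither constant can be lowered.

3. *One family of problems is extremal.* For $\ell\ge1$, comparisons of this kind hold for all Weibull instances if and only if they hold when demand is an unknown constant with a Pareto prior. This reduces a question about dynamic programs to a minimization in one variable.

**Related literature.** The conjugate model is due to Braden and Freimer (1991). Our starting point is the removal of its scale parameter, developed by Azoury (1985), Lariviere and Porteus (1999) and Bisi et al. (2011), and applied to the myopic policy by BCM. Ding et al. (2002) show that optimal orders exceed myopic ones. Chuang and Kim (2023) characterize the excess and show that the loss from myopia can be arbitrarily large under high parameter uncertainty. Large gaps are therefore known. Our subject is their size relative to the value of lost-sales data, for which we know of no earlier sharp bound.

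Several papers study intermediate forms of observation. Jain et al. (2015) consider stockout times. Besbes and Muharremoglu (2013) consider a lost-sales indicator and, like Lugosi et al. (2017), measure the effect of censoring through regret rates. Kumar and Mouchtaki (2026) compute the worst-case value of a few uncensored samples in an offline, distribution-free model. The closest relative of our audits is the random rejection system in BCM's Supplement D, where each demand is either seen exactly or discarded. They compare it with the myopic policy under censoring, whereas our benchmark is the optimal policy.

Two further ideas come from elsewhere. Giving a simple policy an extra resource until it matches an optimal one follows Bulow and Klemperer (1996). Learning a constant demand through stocking decisions is a form of the high-low search of Alpern and Snower (1988).

Section 2 sets up the model and Section 3 develops the reduction. Section 4 compares the MOG with the COC, and Section 5 treats partial records. Section 6 concludes. Proofs are in the Supplement.

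## 2 Problem Formulation

A retailer stocks a perishable product for $T$ periods. Let $r\in(0,1)$ be the service level and $s:=1-r$. Ordering $y$ against demand $D$ costs
$$L(y,D):=s(y-D)^++r(D-y)^+.$$
This is BCM's cost multiplied by $s$, which affects none of our comparisons.

Given $\theta$, demands are i.i.d. with $P(D>y\mid\theta)=e^{-\theta y^\ell}$, where $\ell>0$ is known. The failure rate is nondecreasing when $\ell\ge1$. The prior on $\theta$ is Gamma with shape $a$ and rate $S$, so predictive demand satisfies
$$P(D>y)=(1+y^\ell/S)^{-a}.$$
Seeing $D$ changes the belief to $(a+1,S+D^\ell)$. Seeing only that $D\ge y$ changes it to $(a,S+y^\ell)$.

An *instance* is a tuple $(\ell,a,S,r,T)$ with $a\ell>1$, which is the condition for a finite mean. The variance is finite when $a\ell>2$.

Let $V_T^*$ be the least expected total cost of a policy that sees only sales. A *myopic* retailer always orders the $r$-quantile of its current predictive distribution. We consider such a retailer under four information systems.

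- **Sales only**, with cost $V^m_T$.
- **Full observation**, with cost $V^o_T$. Here myopic ordering is optimal.
- **Audits at rate $\phi$**, with cost $V_T^{\rm aud}(\phi)$. After each stockout, demand is revealed with probability $\phi$, independently of everything else.
- **A capped log at rate $\psi$**, with cost $V_T^{\rm cap}(\psi)$. The retailer sees $\min(D,\bar y)$, where $\bar y$ is exceeded with predictive probability $(1-\psi)s$. Thus the smallest fraction $\psi$ of shortfalls is fully recorded.

Records supply information only. Unmet demand is still lost, and we do not charge for collecting them. We have $V^o_T\le V^*_T\le V^m_T$ and, following BCM, define
$$\mathsf{MOG}:=\frac{V_T^m-V_T^*}{V_T^*},\qquad \mathsf{COC}:=\frac{V_T^*-V_T^o}{V_T^o}.$$

## 3 Dynamic Programming Analysis

### 3.1 Scalability and a Comparison Principle

Put $k:=1/\ell$ and
$$\beta_a:=1-\frac ka,\qquad \lambda_a:=s^{\beta_a},\qquad m_a:=\frac{\Gamma(1+k)\Gamma(a-k)}{\Gamma(a)}.$$
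Mean demand under the belief $(a,S)$ is $S^km_a$. We label an order $y$ by
$$z:=P(D>y)^{\beta_a}\in(0,1],$$
so the myopic order has label $\lambda_a$ and larger orders have smaller labels.

Let $g_a(z)$ be the expected single-period cost of order $z$ divided by mean demand. Let $g_\infty$ be the same ratio for the best order when $\theta$ is known. By scaling, these do not depend on $S$ or $\theta$. Define
$$g_a:=g_a(\lambda_a),\qquad \xi_a(z):=g_a(z)-g_a,\qquad h_a:=g_a-g_\infty.$$
Here $\xi_a(z)\ge0$ is the immediate price of exploring, and $h_a$ is the single-period value of knowing $\theta$. The first lemma is the known scale reduction in these units, extended to our two recording systems.

**Lemma 1.** *We have $g_a\ge g_{a+1}\ge g_\infty$. Moreover, $V_T^*=S^km_av_T^*(a)$, where $v_0^*=0$ and*
$$v_T^*(a)=\inf_{0<z\le1}\big\{g_a(z)+z\,v^*_{T-1}(a)+(1-z)\,v^*_{T-1}(a+1)\big\}. \tag{3}$$
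*The myopic cost in each information system is $V_T^\mu=S^km_av_T^\mu(a)$, where $v^\mu_0=0$ and*
$$v_T^\mu(a)=g_a+\mu_a v^\mu_{T-1}(a)+(1-\mu_a)v^\mu_{T-1}(a+1). \tag{4}$$
*The weight $\mu_a$ is $\lambda_a$ for sales only, $0$ for full observation, $(1-\phi)\lambda_a$ for audits, and $(1-\psi)^{\beta_a}\lambda_a$ for a capped log.*

Both recursions describe a chain that either stays at $a$ or advances to the cheaper state $a+1$. Records lower the probability of staying for free, while exploration lowers it at the price $\xi_a(z)$. The next lemma compares the two using single-period quantities alone.

**Lemma 2.** *Fix an information system and $\eta\in[0,1]$, and let $W_j:=\eta+(1-\eta)/(1-\mu_j)$. Suppose that*
$$\xi_j(z)\ge h_j\big[(1-z)W_j-1\big]\quad\text{for all } j\in\{a,a+1,\dots\},\ z\in(0,\lambda_j]. \tag{5}$$
*Then, for every $T$,*
$$V_T^*\ge(1-\eta)V_T^\mu+\eta V_T^o. \tag{6}$$

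### 3.2 Single-Period Bounds

Fix a state, write $\alpha:=a\ell$, and drop the subscripts on $\beta=1-1/\alpha$, $\lambda$ and $\mu$. These depend on the state only through $\alpha$.

Our reference problem has Pareto demand, with tail $y^{-\alpha}$ for $y\ge1$. The order $y$ has label $z=y^{1-\alpha}$ and expected cost
$$p(z):=s\Big(y-\frac1\beta\Big)+\frac{y^{1-\alpha}}{\alpha-1}. \tag{7}$$
The minimum of this cost is $p_0:=p(\lambda)=(\lambda-s)/\beta$.

**Lemma 3.** *Let $z\in(0,\lambda]$.*

*(a) If $\ell\ge1$, then $m_a\xi_a(z)\ge p(z)-p_0$ and $m_ah_a\le p_0$.*

*(b) If $\ell\ge1/2$, then, with $w:=z/\lambda$,*
$$\xi_a(z)\ge h_a\,\frac{w-1-\log w}{\log(1/\lambda)}.$$

Part (a) says that, compared with an unknown constant demand, Weibull noise makes exploration more expensive and knowledge less valuable.

### 3.3 Reduction to Constant Demand

Suppose demand is an unknown constant with the Pareto prior. The first uncensored observation ends all costs, and a censored one leaves a rescaled copy of the problem. Using the label $z$ until demand is found therefore costs $p(z)/(1-z)$. In units of $p_0$, the best such cost is
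$$R(\alpha,r):=\inf_{0<z<1}\frac{p(z)}{(1-z)\,p_0}.$$
This problem arises as a limit of Gamma-Weibull instances.

**Proposition 1.** *Fix $\alpha>1$, $r\in(0,1)$ and $B>0$. There is a sequence of instances with service level $r$, $a\ell=\alpha$, $\ell\to\infty$ and $T=\Theta(\ell)$ along which, for each information system,*
$$\lim\frac{V_T^\mu}{V_T^o}=\frac{B+1/(1-\mu)}{B+1},\qquad \limsup\frac{V_T^*}{V_T^o}\le\frac{B+R(\alpha,r)}{B+1}.$$

The constant $B$ is the accumulated cost of demand noise, which no policy can avoid. It is set by the choice of horizon. Combining this construction with Lemmas 2 and 3 gives an exact criterion.

**Theorem 1.** *Fix $r\in(0,1)$, $\alpha_0\ge1$, $\eta\in[0,1]$ and an information system. Inequality (6) holds for all instances with service level $r$, $\ell\ge1$ and $a\ell>\alpha_0$ if and only if*
$$R(\alpha,r)\ge\eta+\frac{1-\eta}{1-\mu}\qquad\text{for all }\alpha>\alpha_0.$$

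## 4 Exact Comparison of the MOG and the COC

We first apply Theorem 1 to the sales-only system.

**Theorem 2.** *Fix $r\in(0,1)$ and let $\kappa(r)$ be given by (1). Every instance with service level $r$, $\ell\ge1$ and $a\ell>2$ satisfies*
$$V_T^m-V_T^*\le\kappa(r)\,(V_T^*-V_T^o),\qquad\text{and hence}\qquad \mathsf{MOG}\le\kappa(r)\,\mathsf{COC}.$$
*For every $\kappa'<\kappa(r)$, some such instance has $\mathsf{MOG}>\kappa'\,\mathsf{COC}$. In particular, $\mathsf{MOG}\le\mathsf{COC}$ holds for all such instances if and only if $r\ge9/25$.*

The proof shows that the worst case occurs as $a\ell\downarrow2$, where $R$ has a closed form. Some values of the factor follow.

| $r$ | 0.1 | 0.2 | 0.36 | 0.5 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|---|
| $\kappa(r)$ | 2.58 | 1.62 | 1 | 0.71 | 0.31 | 0.19 | 0.053 |

At high service levels this confirms BCM's ranking uniformly over the class. At low service levels the ranking can reverse, and the reversal is not confined to instances where both quantities are small.

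**Proposition 2.** *Let $K>0$. There are instances with $\ell\ge1$, $\mathsf{MOG}>K$ and $\mathsf{COC}<1/K$ in each of the following cases:*

*(a) $r$ is any sufficiently small service level, and $a\ell>2$;*

*(b) $r$ is any prescribed service level, and $a\ell$ is close to $1$.*

In these instances censoring is nearly harmless to a retailer who explores and very costly to one who does not. Part (b) shows that the variance assumption cannot simply be dropped from Theorem 2. There is no conflict with BCM's computations, which compare maxima over $T\le100$ for shapes up to $\ell=7$. Our examples use large shapes and a common horizon.

## 5 Analysis of Partial Uncensoring

### 5.1 Random Audits

We now ask how many stockouts a myopic retailer must audit to match optimal exploration.

**Theorem 3.** *Let $\phi^*$ be given by (2). If $\phi\ge\phi^*$, every instance with $\ell\ge1/2$ satisfies*
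$$V_T^{\rm aud}(\phi)\le V_T^*.$$
*If $\phi<\phi^*$, the inequality fails for some instance with $\ell\ge1$, $a\ell>2$ and $r=(e-2)/(e-1)$.*

The guarantee needs no variance assumption, so it covers the instances of Proposition 2. There the sales-only chain advances very rarely, and a fixed audit rate speeds it up by a large factor. The instances that force the rate $\phi^*$ instead have a moderate service level, about $0.42$.

### 5.2 Capped Logs

Audits sample large and small shortfalls alike. A capped log misses the large ones, so it needs a higher rate.

**Theorem 4.** *Let $\psi^*:=8\sqrt2-11$. If $\psi\ge\psi^*$, every instance with $\ell\ge1$ and $a\ell>2$ satisfies*
$$V_T^{\rm cap}(\psi)\le V_T^*.$$
*If $\psi<\psi^*$, the inequality fails for some such instance with $r=1/2$.*

Neither theorem extends to the whole Gamma-Weibull family, even with a larger rate below one.

**Proposition 3.** *(a) For every $\psi<1$ and every $r$, some instance with $\ell\ge1$ and $a\ell<2$ has $V_T^*<V_T^{\rm cap}(\psi)$.*

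*(b) For every $\phi<1$, some instance with $\ell<1/2$ has $V_T^*<V_T^{\rm aud}(\phi)$.*

**Implications.** For $\ell\ge1/2$, a firm can match every ordering rule based on sales alone by auditing about 21.2% of its stockouts and ordering myopically. It need not solve a dynamic program or know the horizon. Since the myopic policy does not depend on $T$, averaging over $T$ gives the same conclusion for discounted costs and for an independent random horizon.

## 6 Concluding Remarks

BCM's two conclusions about lost-sales data have precise limits. For $\ell\ge1$ and finite variance, the cost of censoring always dominates the myopic optimality gap exactly at service levels of at least $9/25$. For $\ell\ge1/2$, random audits always match optimal exploration exactly at rates of at least $\phi^*$.

We have not determined the sharp factor in Theorem 2 for $\ell<1$, or the smallest shape for which $\phi^*$ suffices. Our arguments also rely on scalability and perishability, and we make no claim for other demand families or for inventory that carries over.

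## References

Alpern, S. and Snower, D. J. (1988), '"High-low search" in product and labor markets', *American Economic Review* **78**(2).

Azoury, K. S. (1985), 'Bayes solution to dynamic inventory models under unknown demand distribution', *Management Science* **31**(9), 1150–1160.

Besbes, O., Chaneton, J. M. and Moallemi, C. C. (2022), 'The exploration-exploitation trade-off in the newsvendor problem', *Stochastic Systems* **12**(4), 319–339.

Besbes, O. and Muharremoglu, A. (2013), 'On implications of demand censoring in the newsvendor problem', *Management Science* **59**(6), 1407–1424.

Bisi, A., Dada, M. and Tokdar, S. (2011), 'A censored-data multiperiod inventory problem with newsvendor demand distributions', *Manufacturing & Service Operations Management* **13**(4).

Braden, D. J. and Freimer, M. (1991), 'Informational dynamics of censored observations', *Management Science* **37**(11).

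Bulow, J. and Klemperer, P. (1996), 'Auctions versus negotiations', *American Economic Review* **86**(1), 180–194.

Chuang, Y.-T. and Kim, M. J. (2023), 'Bayesian inventory control: Accelerated demand learning via exploration boosts', *Operations Research* **71**(5).

Ding, X., Puterman, M. L. and Bisi, A. (2002), 'The censored newsvendor and the optimal acquisition of information', *Operations Research* **50**(3).

Jain, A., Rudi, N. and Wang, T. (2015), 'Demand estimation and ordering under censoring: Stock-out timing is (almost) all you need', *Operations Research* **63**(1).

Kumar, R. and Mouchtaki, O. (2026), 'What is the value of censored data? An exact analysis for the data-driven newsvendor', arXiv:2602.16842.

Lariviere, M. A. and Porteus, E. L. (1999), 'Stalking information: Bayesian inventory management with unobserved lost sales', *Management Science* **45**(3), 346–363.

Lugosi, G., Markakis, M. G. and Neu, G. (2017), 'On the hardness of inventory management with censored demand data', arXiv:1710.05739.

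---

# Supplement

## A Proofs for Section 3

Let $Q(t):=(e^t-1)^k$. Under the belief $(a,1)$, demand has the law of $Q(Z)$, where $Z$ is exponential with rate $a$. Note that $\mathbb E e^{kZ}=1/\beta$. The order $Q(t)$ has stockout probability $e^{-at}$ and label $z=e^{-(a-k)t}$. The myopic order corresponds to $t=\tau:=a^{-1}\log(1/s)$.

Since $L(y,D)=s(y-D)+(D-y)^+$, we have
$$\frac{d}{dt}\,\mathbb E L(Q(t),Q(Z))=(s-e^{-at})\,Q'(t). \tag{A.1}$$
For any integrable demand with a continuous law and $r$-quantile $y_r$, the same identity gives
$$\min_y\mathbb E L(y,D)=\mathbb E[D;\,D>y_r]-s\,\mathbb E D. \tag{A.2}$$

**Proof of Lemma 1.** Under the belief $(a,S)$, write demand as $S^kQ(Z)$. If it is censored at $S^kQ(t)$, the next belief is $(a+1,Se^Z)$ when $Z<t$ and $(a,Se^t)$ otherwise. Since $m_{a+1}=\beta m_a$,
$$m_{a+1}\,\mathbb E[e^{kZ};Z<t]=(1-z)\,m_a,\qquad m_a\,e^{kt}P(Z\ge t)=z\,m_a.$$
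Substituting these identities into the Bellman equation gives (3) by induction on $T$.

The same substitution gives (4). Sales-only observation has $z=\lambda$, full observation has $z=0$, and the capped log has $z=((1-\psi)s)^\beta$. An audit mixes the first two with weights $1-\phi$ and $\phi$.

Finally, information cannot increase the optimal expected single-period cost. After one full observation that cost is $S^k\,\mathbb E[e^{kZ}]\,m_{a+1}g_{a+1}=S^km_ag_{a+1}$. After learning $\theta$ it is $S^km_ag_\infty$. Hence $g_a\ge g_{a+1}$ and $g_a\ge g_\infty$ at every state. ∎

We will use the following reading of (3) and (4). Consider a rule that, in state $j$, pays $c_j$ and has staying weight $z_j$. Its normalized cost is $\mathbb E\sum_{t=0}^{T-1}c_{A_t}$, where the chain $(A_t)$ stays at $j$ with probability $z_j$ and otherwise moves to $j+1$.

**Proof of Lemma 2.** Fix $j$ and $T\ge1$, and start the chain with weights $\mu$ at $j$. Then $v_T^\mu(j)-v_{T-1}^\mu(j)=\mathbb E g_{A_{T-1}}$. Comparing with (4),
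$$(1-\mu_j)\big[v^\mu_{T-1}(j)-v^\mu_{T-1}(j+1)\big]=g_j-\mathbb E g_{A_{T-1}}=:\delta.$$
Likewise, $v^o_{T-1}(j)-v^o_{T-1}(j+1)=g_j-g_{j+T-1}=:\delta^o$. Since $j\le A_{T-1}\le j+T-1$, Lemma 1 gives $0\le\delta\le\delta^o\le h_j$.

Let $U_T:=(1-\eta)v_T^\mu+\eta v_T^o$. For any $z\in(0,1]$,
$$
\begin{aligned}
&g_j(z)+zU_{T-1}(j)+(1-z)U_{T-1}(j+1)-U_T(j)\\
&\qquad=\xi_j(z)-(1-\eta)\frac{\mu_j-z}{1-\mu_j}\,\delta+\eta z\,\delta^o\\
&\qquad\ge\xi_j(z)-\delta\big[(1-z)W_j-1\big].
\end{aligned}
$$
If the bracket is nonpositive, the last line is nonnegative. If it is positive, then $z<\mu_j\le\lambda_j$, and the last line is nonnegative by (5) and $\delta\le h_j$. Induction on $T$ in (3) now gives $v_T^*\ge U_T$. ∎

**Proof of Lemma 3.** Take $S=1$ and let $M:=\mathbb E(a/\theta)^k$. Since $\mathbb E\theta=a$, Jensen's inequality gives $M\ge1$.

For a fixed $\theta$, demand has the law of $(aZ/\theta)^k$, with $r$-quantile $(a\tau/\theta)^k$. Apply (A.2) with and without knowledge of $\theta$, and use the memorylessness of $Z$. This gives
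$$m_ah_a=sH(\tau),\qquad H(t):=\mathbb EQ(t+Z)-M\,\mathbb E(t+Z)^k.$$
Both terms of $H(0)$ equal mean demand, so $H(0)=0$. The function $H$ is continuous, and for $t>0$,
$$H'(t)=\mathbb EQ'(t+Z)-kM\,\mathbb E(t+Z)^{k-1}.$$
We use two expressions for the derivative of $Q$:
$$Q'(u)=ke^{ku}(1-e^{-u})^{k-1}=k(e^u-1)^k+k(e^u-1)^{k-1}. \tag{A.3}$$

*Step 1: the case $k\le1$.* By (A.3),
$$ke^{ku}\le Q'(u)\le ke^{ku}+ku^{k-1}.$$
The variable $e^{kZ}$ is Pareto with index $\alpha$, so $p$ satisfies (A.1) with $ke^{kt}$ in place of $Q'(t)$. Integrating the lower bound from $\tau$ gives $m_a\xi_a(z)\ge p(z)-p_0$.

The upper bound and $M\ge1$ give $H'(t)\le ke^{kt}/\beta$. Hence $m_ah_a\le s(e^{k\tau}-1)/\beta=p_0$. This proves (a).

*Step 2: the case $1<k\le2$.* We show that $H(\tau)\le\tau Q'(\tau)/\beta$. Integration by parts and $H(0)=0$ give
$$\mathbb EQ'(Z)=a\,\mathbb EQ(Z)=aM\,\mathbb EZ^k=kM\,\mathbb EZ^{k-1}\le kM\,\mathbb E(t+Z)^{k-1}.$$
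Write $e^{t+Z}-1=e^Z(e^t-1)+(e^Z-1)$. Subadditivity of $x\mapsto x^{k-1}$ gives
$$Q'(t+Z)\le e^{kZ}Q'(t)+e^tQ'(Z).$$
Also $\mathbb EQ'(Z)\le k/\beta$ by (A.3). Together these yield
$$\beta H'(t)\le Q'(t)+k(e^t-1).$$
With $x=e^t-1$, we have $Q''(t)=ke^tx^{k-2}(kx+k-1)$. The weighted AM-GM inequality gives
$$x^{2-k}\le(2-k)x+k-1\le kx+k-1.$$
Therefore $tQ''(t)\ge kte^t\ge k(e^t-1)$. It follows that $\beta H'(t)\le(tQ'(t))'$, and integration proves the claim.

*Step 3: proof of (b).* Let $q:=ke^{k\tau}$ if $k\le1$, and $q:=Q'(\tau)$ if $1<k\le2$. By (A.3) and the previous steps, in both cases
$$Q'(\tau+u)\ge qe^{ku}\quad(u\ge0),\qquad m_ah_a\le s\tau q/\beta.$$
Convexity of the exponential gives $\beta e^{ku}+(1-\beta)e^{-(a-k)u}\ge1$. Let $t\ge\tau$ correspond to $z$, so that $w=e^{-(a-k)(t-\tau)}$. By (A.1),
$$
\begin{aligned}
m_a\xi_a(z)&\ge sq\int_0^{t-\tau}\big(e^{ku}-e^{-(a-k)u}\big)\,du\\
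&\ge\frac{sq}{\beta}\int_0^{t-\tau}\big(1-e^{-(a-k)u}\big)\,du
=\frac{s\tau q}{\beta}\cdot\frac{w-1-\log w}{(a-k)\tau}.
\end{aligned}
$$
Since $(a-k)\tau=\log(1/\lambda)$, part (b) follows. ∎

**Proof of Proposition 1.** Take $S=1$ and $a=\alpha k$, and let $k\to0$. At the initial state, $\beta$, $\lambda$ and $\mu$ do not depend on $k$.

*The initial state.* Demand has the law of $(Y^{1/k}-1)^k$, where $Y$ is Pareto with index $\alpha$. This is at most $Y$ and converges to $Y$ almost surely, hence in $L^1$. For fixed $z\in(0,1)$, the order with label $z$ converges to $z^{-1/(\alpha-1)}$. Thus $m_a\to1/\beta$ and $g_a(z)\to\beta p(z)$.

*The horizon.* Let $X$ be standard exponential. For $k\le1$ we have $\log X\le(X^k-1)/k\le X-1$, so $(X^k-1)/k\to\log X$ in $L^1$. The loss $L$ is Lipschitz, translation invariant and positively homogeneous. Therefore
$$g_\infty/k\to\min_{y\in\mathbb R}\mathbb EL(y,\log X)>0.$$
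Choose $T:=\lceil B\beta p_0/g_\infty\rceil$. Then $T=\Theta(1/k)$ and $Tg_\infty\to B\beta p_0$.

*Later states.* Let $k\le1/2$ and $j=a+i$ with $i\ge1$. Then $\beta_j\ge1/2$ and $\lambda_j\le\sqrt s$. Jensen's inequality gives $m_j\ge\Gamma(1+k)j^{-k}\ge j^{-k}/2$. By Lemma 3(a),
$$h_j\le\frac{\lambda_j(1-s^{k/j})}{\beta_jm_j}\le4\log(1/s)\,k\,i^{k-1}.$$
A chain with staying weight at most $\lambda_j$ spends at most $1/(1-\sqrt s)$ periods at $j$ in expectation. With myopic orders, the total cost above $g_\infty$ in all later states is therefore at most
$$\frac{4\log(1/s)}{1-\sqrt s}\sum_{i=1}^Tk\,i^{k-1}\le\frac{4\log(1/s)}{1-\sqrt s}\,(k+T^k-1)\to0.$$

*Conclusion.* It follows that
$$v_T^\mu(a)=Tg_\infty+(g_a-g_\infty)\frac{1-\mu^T}{1-\mu}+o(1)\to\beta p_0\Big(B+\frac1{1-\mu}\Big).$$
Now consider the sales-only policy that uses a fixed label $z\in(0,1)$ until the first uncensored observation and is myopic afterwards. By the same calculation, its normalized cost tends to $\beta p_0B+\beta p(z)/(1-z)$. This policy bounds $v_T^*(a)$ from above. Take the infimum over $z$ and divide by $\lim v^o_T(a)=\beta p_0(B+1)$. ∎

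**Proof of Theorem 1.** Write $W=\eta+(1-\eta)/(1-\mu)$. Suppose $R\ge W$ for all $\alpha>\alpha_0$. Every reachable state $j$ has $j\ell>\alpha_0$. At such a state, whenever the bracket in (5) is positive, Lemma 3(a) gives
$$m_j\xi_j(z)\ge p(z)-p_0\ge p_0\big[(1-z)W_j-1\big]\ge m_jh_j\big[(1-z)W_j-1\big].$$
Otherwise (5) is immediate. Lemma 2 then gives (6).

Conversely, suppose $R<W$ at some $\alpha>\alpha_0$. Along the sequence of Proposition 1,
$$\limsup\frac{V_T^*}{V_T^o}\le\frac{B+R}{B+1}<\frac{B+W}{B+1}=\lim\frac{(1-\eta)V_T^\mu+\eta V_T^o}{V_T^o},$$
so (6) eventually fails. ∎

The remaining proofs use two facts about $R$. For $x>0$, define the strictly decreasing function
$$N(x):=\int_0^1(1+ux)^{-\beta}\,du=\frac{\alpha\big((1+x)^{1/\alpha}-1\big)}{x}.$$

**Lemma A1.** *(a) Let $W\ge1$ and $x:=\alpha(\lambda-s)W$. Then $R-W$ has the same sign as $\lambda N(x)-(1-1/W)$.*

*(b) For fixed $r$, we have $\beta R(\alpha,r)\to0$ as $\alpha\downarrow1$.*

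**Proof.** (a) The ratio defining $R$ diverges at both endpoints, so its infimum is attained. Hence $R-W$ has the sign of the minimum over $z$ of $p(z)-(1-z)Wp_0$. By (7),
$$(\alpha-1)\big[p(z)-(1-z)Wp_0\big]=s(\alpha-1)y+(1+x)y^{1-\alpha}-\alpha s-x.$$
The right side is minimized at $y=((1+x)/s)^{1/\alpha}>1$. Its value there is
$$\alpha\lambda(1+x)^{1/\alpha}-\alpha s-x=x\big[\lambda N(x)-(1-1/W)\big].$$

(b) Fix $y>1$ and let $z=y^{1-\alpha}$. As $\alpha\downarrow1$, both $(\alpha-1)p(z)$ and $(\alpha-1)p_0$ tend to $r$, while $(1-z)/\beta\to\log y$. So $\limsup\beta R\le1/\log y$. Now let $y\to\infty$. ∎

## B Proofs for Section 4

**Proof of Theorem 2.** Let
$$\eta:=\frac{1-\sqrt r}{\sqrt s}=\sqrt{\frac{1-\sqrt r}{1+\sqrt r}},\qquad \chi:=1-\eta.$$
Then $\kappa(r)=\eta/\chi$ and $\sqrt s\,(1+\eta^2)=2\eta$.

*Upper bound.* Fix $\alpha\ge2$. Put $W:=\eta+\chi/(1-\lambda)$ and $d:=(\lambda-s)/(1-\lambda)$. In Lemma A1(a),
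$$x=\alpha d\big(\chi+\eta(1-\lambda)\big),\qquad x(1-1/W)=\alpha\lambda\chi d.$$
So $R\ge W$ is equivalent to $(1+\chi d)^\alpha\le1+x$, that is, to
$$\int_0^\chi\frac{(1+ud)^{\alpha-1}-1}{1-\lambda}\,du\le\eta. \tag{B.1}$$

Let $f(u):=\log(1-s^u)$. Its derivative $\log(1/s)/(s^{-u}-1)$ is convex on $(0,\infty)$. The intervals $[\beta,1]$ and $[\tfrac12,\beta+\tfrac12]$ have the same midpoint, and the second contains the first because $\beta\ge\tfrac12$. The average of $f'$ over the first is therefore at most its average over the second:
$$\frac{f(1)-f(\beta)}{1-\beta}\le\frac{f(\beta+\frac12)-f(\frac12)}{\beta}.$$
Since $\alpha-1=\beta/(1-\beta)$ and $1+d=(1-s)/(1-\lambda)$, this says
$$(1+d)^{\alpha-1}\le\frac{1-\lambda\sqrt s}{1-\sqrt s}=1+\frac{\sqrt s\,(1-\lambda)}{1-\sqrt s}.$$
The integrand in (B.1) is convex in $u$ and vanishes at zero. On $[0,1]$ it is thus at most $u\sqrt s/(1-\sqrt s)$. The integral is at most
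$$\frac{\chi^2\sqrt s}{2(1-\sqrt s)}=\eta,$$
which proves (B.1).

Theorem 1 now gives $V_T^*\ge\chi V_T^m+\eta V_T^o$. This rearranges to the first claimed inequality, and the second follows from $V_T^*\ge V_T^o$.

*Sharpness.* At $\alpha=2$, every step in the proof of (B.1) is an equality, so $R=W$. Consequently, at $\alpha=2$,
$$\frac1{1-\lambda}-R=\kappa(r)(R-1)>0,\qquad(1-\lambda)R=\sqrt r. \tag{B.2}$$
As an infimum of continuous functions, $R$ is upper semicontinuous in $\alpha$. Given $0\le\kappa'<\kappa(r)$, we can therefore choose $\alpha>2$ with $1/(1-\lambda)-R>\kappa'(R-1)$. Proposition 1 gives instances with
$$\liminf\mathsf{MOG}\ge\frac{1/(1-\lambda)-R}{B+R},\qquad\limsup\mathsf{COC}\le\frac{R-1}{B+1}. \tag{B.3}$$
For large $B$, the first bound exceeds $\kappa'$ times the second.

Finally, $\kappa(r)\le1$ is equivalent to $\eta\le1/2$, and hence to $\sqrt r\ge3/5$. ∎

**Proof of Proposition 2.** Let $\epsilon:=(1-\lambda)R$ and take $B=R/\sqrt\epsilon$ in (B.3). Then
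$$\liminf\mathsf{MOG}\ge\epsilon^{-1/2}-1,\qquad\limsup\mathsf{COC}\le\epsilon^{1/2}.$$
It suffices to make $\epsilon$ small. For (a), (B.2) and upper semicontinuity give $\epsilon<2\sqrt r$ for some $\alpha>2$. For (b), $\epsilon\le\log(1/s)\,\beta R$, which tends to zero as $\alpha\downarrow1$ by Lemma A1(b). ∎

## C Proofs for Section 5

Raising $\phi$ or $\psi$ lowers $\mu$ and weakens the conditions in Lemma 2 and Theorem 1. It is therefore enough to verify those conditions at $\phi^*$ and $\psi^*$. We take $\eta=0$ throughout. When $\mu=b\lambda$, Lemma A1(a) reads
$$R\ge\frac1{1-b\lambda}\iff N(x)\ge b,\qquad\text{where } x=\frac{\alpha(\lambda-s)}{1-b\lambda}. \tag{C.1}$$

**Proof of Theorem 3.** Let $c:=1/(e-1)$ and $b:=1-\phi^*$. Then
$$bc=\log(1+c)=1+\log c.$$
Apply $\log u\le u-1$ at $u=(1+c)w$ and at $u=c/\lambda$. This gives
$$w-1-\log w\ge c(b-w),\qquad\lambda\log(1/\lambda)\le c(1-b\lambda), \tag{C.2}$$
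and the second inequality is an equality at $\lambda=c$.

*Upper bound.* Fix a state $j$ and let $z=w\lambda$. The bracket in (5) equals $\lambda(b-w)/(1-b\lambda)$, so only $w<b$ needs checking. By Lemma 3(b) and (C.2),
$$\xi_j(z)\ge h_j\,\frac{c(b-w)}{\log(1/\lambda)}\ge h_j\,\frac{\lambda(b-w)}{1-b\lambda}.$$
Lemma 2 gives the result.

*Sharpness.* Let $b':=1-\phi>b$. Take $s=c$, so that $r=(e-2)/(e-1)$, and let $\alpha\to\infty$. Then $\lambda\to c$ and $\alpha(\lambda-s)\to c\log(1/c)$. With $b'$ in place of $b$ in (C.1),
$$x\to x_\infty:=\frac{c\log(1/c)}{1-b'c}>c,$$
by the equality case of (C.2). Hence
$$N(x)\to\frac{\log(1+x_\infty)}{x_\infty}<\frac{\log(1+c)}c=b<b'.$$
So the condition in (C.1) fails for large $\alpha$. Theorem 1 with $\alpha_0=2$ supplies the instance. ∎

**Proof of Theorem 4.** Note that $1-\psi^*=(2\sqrt2-2)^2$. Fix $\alpha\ge2$ and let $b:=(1-\psi^*)^\beta$.

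*Upper bound.* Since $2\beta\ge1$, Jensen's inequality gives
$$N(1)\ge\Big(\int_0^1(1+u)^{-1/2}du\Big)^{2\beta}=b.$$
By (C.1) and Theorem 1, it suffices to show $x\le1$, or equivalently $(\alpha+b)\lambda-\alpha s\le1$. We have $\alpha+b\le\alpha+N(1)=\alpha2^{1/\alpha}$ and $s=\lambda^{1/\beta}$. Thus
$$(\alpha+b)\lambda-\alpha s\le\alpha\max_{u\ge0}\big(2^{1/\alpha}u-u^{1/\beta}\big)=2\beta^{\alpha-1}\le1.$$
The last step is Bernoulli's inequality, $(1+\frac1{\alpha-1})^{\alpha-1}\ge2$.

*Sharpness.* At $\alpha=2$ and $r=1/2$, we have $x=1$ and $N(1)=b$. Lowering $\psi$ strictly increases both $b$ and $x$, so that $N(x)<b$. By continuity this persists for some $\alpha>2$, and Theorem 1 supplies the instance. ∎

**Proof of Proposition 3.** (a) For the capped log, $1-\mu\le\beta\log\frac1{(1-\psi)s}$. By Lemma A1(b), $R<1/(1-\mu)$ when $\alpha$ is close to $1$. Now apply Proposition 1.

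(b) Choose $\tau\ge3$ with $3e^{-\tau}<1-\phi$. Define $t>\tau$ by $e^t=e^\tau+\frac12$, and choose an integer $J\ge1$ with $Jt\ge(J+1)\tau$. For integers $k\to\infty$, consider the instances
$$\ell=1/k,\qquad a=k+J,\qquad S=1,\qquad s=e^{-a\tau},\qquad T=k-J+1.$$
Costs are incurred only in the states $a,\dots,2k$. We have $\lambda_a=e^{-J\tau}$, and $1/m_a=\binom{k+J-1}{J-1}$ grows at most polynomially in $k$.

*Cost with audits.* By (A.2),
$$0\le1-s-g_a=\frac1{m_a}\int_0^\tau Q(u)\,ae^{-au}\,du\le\frac{a\tau(1-e^{-\tau})^k}{m_a}\to0,$$
so $g_a\to1$. At state $2k$, (A.2) and $Q(u)\le e^{ku}$ give $m_{2k}g_{2k}\le2\sqrt s$. Since $m_{2k}=2/\binom{2k}k\ge2\cdot4^{-k}$, we get $g_{2k}\le(4e^{-\tau/2})^k\to0$.

Substituting $v^\mu_{T-1}\ge v^o_{T-1}$ into (4) yields
$$v_T^{\rm aud}(a)-v_T^o(a)\ge\mu_a(g_a-g_{2k})\to(1-\phi)e^{-J\tau}. \tag{C.3}$$

*Cost with exploration.* Use the label $z=e^{-Jt}\le e^{-(J+1)\tau}$ in state $a$, and order myopically in later states. By (A.1),
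$$\xi_a(z)\le\frac{sQ(t)}{m_a}\le\frac{(1-e^{-\tau}/2)^k}{m_a}\to0.$$
Apart from this charge, each visit to state $j$ costs $g_j$. We have $g_j\le1$, since ordering nothing has normalized cost $r$. First visits to states cost at most $v_T^o(a)$ in total. Counting the expected number of repeat visits gives
$$v_T^*(a)-v_T^o(a)\le\frac{\xi_a(z)+z}{1-z}+\sum_{i=J+1}^k\frac{\lambda_{k+i}}{1-\lambda_{k+i}}.$$
Here $\lambda_{k+i}=\exp(-i\tau\,\frac{k+J}{k+i})$ is at most $e^{-i\tau/2}$, and it tends to $e^{-i\tau}$ for each fixed $i$. By dominated convergence and $\tau\ge3$,
$$\limsup\big(v_T^*(a)-v_T^o(a)\big)\le\frac z{1-z}+\sum_{i>J}\frac{e^{-i\tau}}{1-e^{-i\tau}}\le3e^{-(J+1)\tau}.$$
This is smaller than the limit in (C.3). Hence $V_T^*<V_T^{\rm aud}(\phi)$ for all large $k$. ∎
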